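# Direct Proofs of PL- and NP^PP-Completeness for Finite-Horizon Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

Mundhenk, Goldsmith, Lusena, and Allender showed that deciding whether a given stationary or time-dependent policy has positive expected reward is PL-complete for Markov decision processes given by tables. They also showed that deciding whether such a policy exists is $\mathrm{NP}^{\mathrm{PP}}$-complete for unobservable processes given by circuits. We give short, self-contained proofs of both theorems in the original setting: the horizon is the size of the process description, probabilities are binary fractions, and rewards are signed integers. One counting algorithm gives both upper bounds. PL-hardness follows from a telescoping sum, and $\mathrm{NP}^{\mathrm{PP}}$-hardness from the independence of two samples. We assume neither Jung's theorem, nor Torán's theorem, nor any closure property of a counting class.

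Categories and Subject Descriptors: F.1.3 [**Computation by Abstract Devices**]: Reducibility and completeness; G.3 [**Probability and Statistics**]: *Markov processes*

Additional Key Words and Phrases: Policy evaluation, policy existence, PL, $\mathrm{NP}^{\mathrm{PP}}$

## 1. INTRODUCTION

Anyone who controls a system subject to chance has to weigh possible gains against possible losses. A counting machine does something similar when it weighs accepting computations against rejecting ones. Mundhenk, Goldsmith, Lusena, and Allender [2000], henceforth MGLA, turned this resemblance into completeness theorems. Their proofs pass through a good deal of the theory of counting classes. Here we translate directly between rewards and computations.

*The two problems.* A Markov decision process moves randomly from state to state and pays rewards, both under the influence of a controller's actions. A policy says which actions to take. *Policy evaluation* asks whether a given policy has positive expected total reward, and *policy existence* asks whether some policy does. MGLA classify many versions of these problems and single out two results: the PL-completeness of evaluation, which they call their main result on that problem, and the $\mathrm{NP}^{\mathrm{PP}}$-completeness of existence for unobservable processes given by circuits.

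*Results overview.* We prove both results as MGLA state them, and obtain a third along the way. In each, the horizon is the size of the description and rewards may have either sign. We do not treat the rest of their classification.

| Problem | Complete for | In MGLA | Here |
|---|---|---|---|
| evaluation; tables; any observability | PL | Theorem 4.5, Corollary 4.6 | Theorem 4.3 |
| existence; circuits; unobservable | $\mathrm{NP}^{\mathrm{PP}}$ | Theorems 4.28, 4.29, 6.2 | Theorem 4.5 |
| evaluation; circuits; unobservable | PP | Theorem 4.9 | Corollary 4.6 |

Table 1. Results, each for stationary and for time-dependent policies.

Section 2 fixes the definitions, Section 3 reviews the earlier proofs, and Section 4 proves everything in Table 1. Like MGLA, we define PL by counting paths. Section 5 is needed only if one defines PL by coin-tossing machines with no time bound. It proves that the two definitions agree.

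## 2. DEFINITIONS AND PRELIMINARIES

### 2.1 Complexity Classes

A nondeterministic machine $N$ has at most two choices at each step, labelled 0 and 1. We assume that its initial configuration is not halting and that end markers confine it to its space bound. Let $\mathrm{gap}_N(x)$ be the number of accepting paths of $N$ on $x$ minus the number of rejecting paths. Both numbers are required to be finite.

The set $\{x : \mathrm{gap}_N(x)>0\}$ is in PL if $N$ uses logarithmic space, and in PP if $N$ uses polynomial time. The class $\mathrm{NP}^{\mathrm{PP}}$ is NP with adaptive access to an oracle in PP. Reductions are many-one, in logarithmic space for PL and in polynomial time otherwise.

We pad paths to a common length in the usual way. Let $C$ consist of the configurations of $N$ on $x$ and an extra element $\bot$, and let $c_x$ be the initial configuration. For $c\in C$ and a bit $d$, let $c\cdot d$ be the successor of $c$ under choice $d$, if there is one. For halting $c$, put $c\cdot 0=c$. In all other cases, put $c\cdot d=\bot$. Extend this notation from bits to words.

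Let $\Phi(c)$ be $1$ if $c$ is accepting, $-1$ if $c$ is rejecting, and $0$ otherwise. A word leads from $c_x$ to a halting configuration exactly when it spells a halting path followed by zeros. Hence, if no halting path has more than $h$ steps,

$$\sum_{u\in\{0,1\}^h}\Phi(c_x\cdot u)=\mathrm{gap}_N(x). \tag{1}$$

### 2.2 Processes, Policies, and Performances

A *partially-observable Markov decision process* (POMDP) $M$ has finite sets of states $\mathcal S$, actions $\mathcal A$, and observations $\mathcal O$, and an initial state $s_0$. In state $s$ the controller observes $o(s)$. Action $a$ then earns the integer reward $r(s,a)$ and leads to $s'$ with probability $t(s,a,s')$. Each row $t(s,a,\cdot)$ sums to 1 or to 0. We call $M$ an *MDP* if $o$ is the identity, and *unobservable*, or a *UMDP*, if $o$ is constant.

A *time-dependent policy* $\pi$ takes action $\pi(o(s),i)$ in state $s$ at time $i$. It is *stationary* if it ignores $i$. Its *performance* over $H$ steps is

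$$\mathrm{perf}(M,\pi)=\sum_{k=0}^{H-1}\ \sum_{\sigma_1,\dots,\sigma_H\in\mathcal S} r(\sigma_k,a_k)\prod_{i=0}^{H-1}t(\sigma_i,a_i,\sigma_{i+1}), \tag{2}$$

where $\sigma_0=s_0$ and $a_i=\pi(o(\sigma_i),i)$.

### 2.3 Representations and Computational Questions

A *flat* process lists $t$, $o$, and $r$ in tables. A *compressed* process gives Boolean circuits that output their values. In both cases rewards are written in binary and probabilities are finite binary fractions. Policies are given as tables, and inputs are assumed to be well formed.

The horizon is $H=|M|$, the length of the description of $M$. The *evaluation problem* asks, given $M$ and $\pi$, whether $\mathrm{perf}(M,\pi)>0$. The *existence problem* asks, given $M$, whether this holds for some $\pi$ of the specified type.

MGLA describe performance both by trajectories and by a recursion. The two descriptions differ by one step and in their treatment of zero rows. Our proofs cover both: they hold unchanged for $H=|M|-1$, our reductions produce no zero rows, and a remark after Lemma 4.1 handles zero rows in the upper bounds.

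Section 4 uses one textbook fact: for a polynomial-time computable function, a circuit computing it on inputs of length $n$ can be built in time polynomial in $n$ [Papadimitriou 1994].

## 3. SKETCH OF PREVIOUS PROOFS

To place evaluation in PL, MGLA build the policy into the process, first making one copy of the process per step if the policy is time-dependent. They then expand the performance in matrix powers, apply a lemma on matrix powering in #L (cf. [Vinay 1991]), and use the closure properties of GapL [Allender and Ogihara 1996]. We count the terms of (2) directly. The devices we use for this are standard in gap counting [Fenner et al. 1994], and Liberatore [2004] also sums over trajectories to obtain a PP bound for succinct processes.

For PL-hardness, MGLA invoke Jung's [1985] theorem that PL machines can be made to run in polynomial time. They attach a counter of random moves to each configuration, and compensate for unequal path probabilities with exponentially large rewards. Littman, Goldsmith, and Mundhenk [1998] also start from Jung's theorem in their proof for plan evaluation. Our process has state set $C$, no counter, and rewards between $-2$ and $2$. These rewards are differences of a potential, an idea known from reward shaping [Ng et al. 1999].

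For $\mathrm{NP}^{\mathrm{PP}}$-hardness, MGLA use Torán's [1991] theorem that every set in the class can be decided by a polynomial-length guess followed by a single PP test. They reduce each test to an evaluation instance and join exponentially many such instances. Littman et al. [1998] likewise rely on Torán's theorem. Monniaux [2022] gives a short proof of that theorem. He guesses the counts behind the oracle answers, packs them into the digits of one count, and converts an equality test into a threshold test with a quadratic formula gadget.

We keep the idea of guessing the counts, but check them all with one reward function. That a sum of squares tests several equalities at once is folklore in work on gap functions. Quadratic payments for truthful reports go back to Brier [1950], and Azar and Micali [2012] used them to elicit #P values. Writing such a payment directly into the process removes the packing, the gadget, the intermediate complete problem, and the joining of instances.

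## 4. SHORT TERM HORIZON

### 4.1 Policy Evaluation

After scaling, (2) is a sum of products of integers. A counting machine adds by guessing and multiplies by branching repeatedly.

LEMMA 4.1. *Stationary and time-dependent policy evaluation is in* PL *for flat POMDPs, and in* PP *for compressed UMDPs.*

PROOF. To *cancel* a path is to end it with one accepting and one rejecting branch, so that it contributes nothing to the gap. Indices are guessed as bit strings of fixed length, and guesses out of range are cancelled.

To *branch $w$ ways*, for a binary integer $w\ge0$, guess a number with as many digits as $w$ and cancel unless it is smaller than $w$. Exactly $w$ paths continue. The digits are guessed and compared one at a time, most significant first, so neither number has to be stored.

Let $b\le|M|$ bound the number of binary places in the probabilities. Consider the following machine.

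1. Guess $k\in\{0,\dots,H-1\}$ and set $s:=s_0$.
2. For $i=0,\dots,H-1$, with $a=\pi(o(s),i)$:
   - (a) if $i=k$, record the sign of $r(s,a)$ and branch $|r(s,a)|$ ways;
   - (b) guess a state $s'$, branch $2^b\,t(s,a,s')$ ways, and set $s:=s'$.
3. Accept if the recorded sign is positive, and reject otherwise.

The paths that guess $k,\sigma_1,\dots,\sigma_H$ contribute $2^{bH}$ times the corresponding term of (2) to the gap. The gap is therefore $2^{bH}\,\mathrm{perf}(M,\pi)$.

For a flat process, the machine stores a constant number of counters and pointers into the input, so it uses logarithmic space. For a compressed process, it evaluates circuits in place of reading tables, and runs in polynomial time. □

In MGLA's recursive description, a reward is kept even if the process later meets a zero row. For that version, replace (b) by "branch $2^b$ ways" whenever $i\ge k$.

For hardness, we choose rewards whose expectations telescope to (1).

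LEMMA 4.2. *Stationary and time-dependent policy evaluation is* PL*-hard for flat UMDPs and for flat MDPs. This holds even with one action, probabilities in $\{0,\frac12,1\}$, and rewards in $\{-2,\dots,2\}$.*

PROOF. Let $N$ be a logarithmic-space machine defining a set in PL, and let $x$ be an input. The process $M$ has state set $C$, initial state $c_x$, and one action. From $c$ it moves to $c\cdot d$ for a uniformly random bit $d$, and earns

$$r(c)=\Phi(c\cdot0)+\Phi(c\cdot1)-2\Phi(c).$$

If $c$ is halting, this equals $-\Phi(c)$. Otherwise $\Phi(c)=0$. In either case $|r(c)|\le2$.

There is only one policy $\pi$, so we may take $o$ to be constant or the identity. Configurations have $O(\log|x|)$ bits, so the tables for $M$ and $\pi$ can be written in logarithmic space.

No halting path of $N$ repeats a configuration, since repeating the cycle would give infinitely many halting paths. Thus (1) applies with $h=H\ge|C|-1$. Let $\sigma_i$ be the state at time $i$. The expected reward at that time is $2\,\mathrm E[\Phi(\sigma_{i+1})]-2\,\mathrm E[\Phi(\sigma_i)]$. Summing over $i$ and using $\Phi(c_x)=0$ gives

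$$\mathrm{perf}(M,\pi)=2\,\mathrm E[\Phi(\sigma_H)]=2^{1-H}\,\mathrm{gap}_N(x).\qquad\square$$

The two lemmas prove the first main theorem.

THEOREM 4.3. *For flat POMDPs, MDPs, and UMDPs alike, policy evaluation is* PL*-complete, both for stationary and for time-dependent policies.*

### 4.2 Policy Existence

In the next reduction, the controller announces an oracle computation together with the gap behind each oracle answer. The process pays 1 if the computation accepts and charges, in expectation, the squared error of the announcement.

LEMMA 4.4. *Stationary and time-dependent policy existence is $\mathrm{NP}^{\mathrm{PP}}$-hard for compressed UMDPs. In the time-dependent case, two actions suffice.*

PROOF. Let $A$ be accepted by a nondeterministic polynomial-time machine $V$ with oracle $\{q:\mathrm{gap}_N(q)>0\}$, where $N$ runs in polynomial time. Fix an input $x$. Choose $p,m\ge1$, polynomial in $|x|$, such that $V$ on $x$ takes at most $p$ steps whatever answers it receives, and $N$ takes at most $m$ steps on words of length at most $p$.

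For such a word $q$ and $u\in\{0,1\}^m$, let $X(q,u)=2^m\Phi(c_q\cdot u)$, computed by running $N$ on $q$. By (1), its mean over uniformly random $u$ is $\mathrm{gap}_N(q)$.

*The announcement.* Let $k=p+p(m+2)$. Read a $k$-bit number $y$ as $p$ choice bits followed by signed integers $g_1,\dots,g_p$ of $m+2$ bits each. Run $V$ on $x$ with these choices, answering the $i$th query "yes" exactly when $g_i>0$. An unavailable choice counts as rejection. Let $q_1,\dots,q_\ell$ be the queries asked, and let $\alpha(y)$ be 1 if the run accepts and 0 otherwise.

Call $y$ *correct* if $\alpha(y)=1$ and $g_i=\mathrm{gap}_N(q_i)$ for all $i\le\ell$. A correct $y$ describes an accepting run with true oracle answers. Conversely, any such run, together with its true gaps, gives a correct $y$. Hence $x\in A$ if and only if some $y$ is correct.

*The reward.* For $u,v\in\{0,1\}^m$, put

$$R(y,u,v)=\alpha(y)-\sum_{i=1}^{\ell}\bigl(X(q_i,u)-g_i\bigr)\bigl(X(q_i,v)-g_i\bigr).$$

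For independent uniform $u$ and $v$,

$$\mathrm E\,[R(y,u,v)]=\alpha(y)-\sum_{i=1}^{\ell}\bigl(\mathrm{gap}_N(q_i)-g_i\bigr)^2. \tag{3}$$

The squares are integers, so (3) equals 1 if $y$ is correct and is at most 0 otherwise.

*The process.* The states are the tuples $(j,y,u,v)$ with $0\le j\le k+1$, and the initial state is all zeros. Actions are integers. Action $a$ leads from $(j,y,u,v)$ to

$$\bigl(\min(j+1,k+1),\ (2y+a)\bmod 2^k,\ u',\ v'\bigr)$$

with probability $4^{-m}$ for each pair $u',v'\in\{0,1\}^m$. The reward is $R(y,u,v)$ if $j=k$, and 0 otherwise. The observation is constant.

Transition probabilities and rewards are computable in polynomial time, so circuits for them can be built from $x$ in polynomial time. The transition circuit has more than $k+2$ inputs, so $H>k$.

A policy sees nothing, so it determines a single value of $y$ at time $k$. Its performance is (3) for that $y$. It remains to see that every $y$ can be produced.

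- For time-dependent policies, take $\mathcal A=\{0,1\}$. The policy plays the binary digits of $y$, most significant first.
- For stationary policies, take $\mathcal A=\{0,\dots,2^k-1\}$. Playing $a$ for $k$ steps produces $(2^k-1)a\equiv-a\pmod{2^k}$, so the policy plays $a=(-y)\bmod 2^k$.

In both cases, a policy with positive performance exists if and only if $x\in A$. □

THEOREM 4.5. *For compressed UMDPs, policy existence is $\mathrm{NP}^{\mathrm{PP}}$-complete, both for stationary and for time-dependent policies. The time-dependent problem remains complete when restricted to polynomially many actions, or to two.*

PROOF. A policy for a UMDP is one action or a list of $H$ actions. Guess it, and evaluate it with the PP oracle given by Lemma 4.1. Hardness is Lemma 4.4. □

COROLLARY 4.6. *For compressed UMDPs, stationary and time-dependent policy evaluation is* PP*-complete.*

PROOF. Membership is Lemma 4.1. For hardness, let the polynomial-time machine $N$ take at most $m$ steps on $x$. Use the process above with $k=1$, the single action 0, and $X(x,u)$ in place of $R(y,u,v)$. Its performance is $\mathrm{gap}_N(x)$. □

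## 5. MACHINES WITHOUT A TIME BOUND

Gill [1977] defined probabilistic space classes by machines that toss fair coins and need not halt. Such a machine may have infinitely many accepting paths, so Lemma 4.2 does not apply to it directly. Jung's theorem supplies the missing step. We include a proof, so that Theorem 4.3 is self-contained under this definition too.

Using a determinant for this purpose follows Allender and Ogihara [1996], who appeal to the characterization of the determinant by logarithmic-space counting. We derive what we need from Cramer's rule. The product formula (4) underlies Chistov's [1985] algorithm, and its terms are the clow sequences of Mahajan and Vinay [1997; 1999].

THEOREM 5.1 (JUNG). *A set $A$ is in* PL *if and only if some logarithmic-space machine with fair coins and no time bound accepts exactly the members of $A$ with probability greater than $\frac12$. The machine can then be chosen to run in polynomial time.*

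PROOF. Let $N$ witness $A\in\mathrm{PL}$. Simulate the process of Lemma 4.2 for $h=|C|$ steps, and accept with probability $(1+\Phi(\sigma_h))/2$. This takes polynomial time and logarithmic space. By (1), the acceptance probability is $\frac12+2^{-h-1}\mathrm{gap}_N(x)$.

Conversely, let a coin-tossing machine accept $x$ with probability $P$. We may assume that it tosses a coin at every step and has a unique accepting configuration. Number its configurations $1,\dots,n$, with the accepting one last. Form a multigraph with two arcs out of each non-halting configuration, one for each outcome of the coin. Add four parallel arcs from $n$ to the initial configuration, and let $T$ be the adjacency matrix.

A *$k$-loop* is a walk of positive length from $k$ to $k$ whose inner vertices are all smaller than $k$. Let $F_k(z)$ be the sum of $z^{\text{length}}$ over all $k$-loops. For $k<n$, the value $F_k(\frac12)$ is the probability of a first return to $k$ through smaller configurations, so it is at most 1. An $n$-loop is one of the four added arcs followed by an accepting path, so $F_n(\frac12)=2P$.

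*A product formula.* Let $T_k$ be the upper left $k\times k$ submatrix of $T$. Put $D_k=\det(I-zT_k)$ and $D_0=1$. The $(k,k)$ entry of $(I-zT_k)^{-1}=\sum_j z^jT_k^j$ counts sequences of $k$-loops by length, so it is $1/(1-F_k)$. By Cramer's rule it is also $D_{k-1}/D_k$. Therefore

$$D(z):=\det(I-zT)=\prod_{k=1}^n\bigl(1-F_k(z)\bigr). \tag{4}$$

This holds for formal power series, and also for $0\le z\le\frac12$, where every $F_k$ converges absolutely.

For $0<z<\frac12$ and $k<n$, we have $F_k(z)\le2z\,F_k(\frac12)<1$. Thus $D(z)<0$ exactly when $F_n(z)>1$. Since $F_n$ is continuous and nondecreasing on $[0,\frac12]$, we have $P>\frac12$ if and only if $D(z)<0$ for all $z$ sufficiently close to $\frac12$ from below.

*One test point.* The nonzero polynomial $2^nD(\frac{1-\varepsilon}2)=\det(2I-(1-\varepsilon)T)$ in $\varepsilon$ has integer coefficients. In each row of this matrix, the absolute values of all coefficients sum to at most $2+2\cdot4=10$. Those of the determinant therefore sum to at most $10^n$. For $0<\varepsilon\le16^{-n}$, the lowest nonzero term outweighs all the others together, so the sign is constant on this interval. Hence

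$$P>\tfrac12\iff D(z_0)<0,\qquad\text{where } z_0=\frac{16^n-1}{2\cdot16^n}.$$

*Counting.* Since $D$ has degree at most $n$, the terms of higher degree in the expansion of (4) sum to zero. So $D(z_0)$ is the sum of $(-1)^e z_0^{\ell}$ over all ways to select at most one $k$-loop for each $k$, where $e$ is the number of loops and their total length $\ell$ is at most $n$.

A logarithmic-space machine guesses such a selection arc by arc, for $k=1,\dots,n$ in turn. It stores only $k$, the current vertex, $\ell$, and $e$. It cancels if a walk gets stuck or visits a vertex above $k$, or if $\ell$ exceeds $n$. It then branches $16^n-1$ ways $\ell$ times, and $2\cdot16^n$ ways $n-\ell$ times. A counter suffices to produce the digits of these two numbers. It accepts if $e$ is odd and rejects otherwise.

Every path halts, and the gap is $-(2\cdot16^n)^nD(z_0)$. This is positive exactly when $P>\frac12$. □

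## 6. DISCUSSION AND OPEN QUESTIONS

In both reductions the transitions do very little, and signed rewards do the arithmetic. Differences turn a total reward into a final value, and products of independent samples turn it into a squared error.

MGLA also show that stationary policy existence is PL-complete for flat UMDPs, and PP-complete for compressed UMDPs with few actions. Those upper bounds use the closure of PL and PP under disjunctive reductions [Allender and Ogihara 1996; Beigel et al. 1995], which our arguments do not replace. We leave open whether they have equally direct proofs.
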